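# On the Lovász number and the rate of memory gradient methods for unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study exact minimization over previous gradients whose lags lie in a prescribed set $D\ni1$. The $m$-step memory gradient method of Shi and Shen is the case $D=\{1,\dots,m\}$. Consider all exact methods whose search spaces contain these gradients, on smooth strongly convex functions with condition number $\kappa$. We prove that their dimension-free worst-case convergence factor $R^+$ satisfies $\kappa(1-R^+)\to\sigma(D)$, where $1/\sigma(D)$ is the limiting Lovász number per vertex of the graph joining iterations whose distance lies in $D$. Hence $o(\kappa)$ iterations per digit are guaranteed for this class if and only if $D$ is a van der Corput set. The general lower bound uses one additional search direction. Without additional directions we obtain the same constant for several families of lag sets, and the same constant up to a factor 18 when all lags other than 1 are even. For example, the lags $\{1,4\}$ give $\sqrt5$, and all powers of two together give 3. If strong convexity is weakened to convexity with quadratic growth, the constant is $1/2$ for every finite $D$, so memory gains nothing to first order.

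**Keywords:** unconstrained optimization, memory gradient method, worst-case rate, Lovász number, van der Corput set

**AMS subject classification:** 90C25, 90C30, 65K05

## 1. Introduction

An exact subspace method for the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

chooses a linear subspace $V_k$ at each iteration and sets

$$x_{k+1}\in\arg\min\{f(x): x\in x_k+V_k\},\quad k=0,1,\dots. \tag{2}$$

We write $g_k=\nabla f(x_k)$. The condition number of a smooth strongly convex function is denoted by $\kappa$.

The choice $V_k=\mathrm{span}\{g_k\}$ gives steepest descent. Its worst-case convergence factor is $(\kappa-1)/(\kappa+1)\approx1-2/\kappa$, by a theorem of de Klerk, Glineur and Taylor [3]. At the other extreme, the span of all previous gradients gives the greedy method analyzed by Drori and Taylor [4]. Memory gradient methods [2, 9] and sequential subspace optimization [10] keep only a few directions.

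Shi and Shen [16, equation (15)] base their algorithms on the choice $V_k=\mathrm{span}\{g_{k-m+1},\dots,g_k\}$. They argue that previous information should give quicker convergence, and they close by proposing other combinations of it. Their rate theorem, which concerns a line search version, does not quantify the gain. This raises the question of what a given selection of previous gradients is worth.

The closest work is that of Kuruzov, Dorofeev and Gasnikov [7]. They show that exact methods confined to a window of $m$ gradients and steps need $\Omega(\kappa/m)$ iterations per digit when $\kappa\ge Cm^2$, and that a window of length of order $\sqrt\kappa$ is accelerated. These window bounds are stated in terms of length alone. They do not distinguish between selections inside a window, and they do not cover unbounded lags.

In this paper we let $V_k$ contain $g_{k+1-d}$ for all $d$ in an arbitrary set $D\ni1$. The answer is governed by a number $\sigma(D)\in[2,\infty]$ derived from the Lovász number. We prove three results.

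1. For the class of all methods (2) whose subspaces contain these gradients, the worst-case factor satisfies $\kappa(1-R^+)\to\sigma(D)$. We also determine $1-R^+$ up to absolute constants for every $D$ and $\kappa$. The examples use one additional search direction.
2. The method with no additional direction has the same constant $\sigma(D)$ if $|D|=2$, or if $D$ contains $1,\dots,p-1$ and no multiple of $p$. Its constant lies between $\sigma(D)$ and $18\sigma(D)$ if all lags other than 1 are even.
3. For smooth convex functions with quadratic growth, the constant is $1/2$ for every finite $D$. In particular, the exact method of [16] is then no faster than steepest descent to first order.

All rates count exact subspace minimizations, and the dimension of a worst-case function may grow with the number of iterations. We make no claim about the line search and trust region versions in [16].

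Section 2 collects the tools. Section 3 defines the methods and bounds their rate, and section 4 gives matching examples. Section 5 removes the additional direction, and section 6 treats quadratic growth. Particular lag sets are compared in section 7.

## 2. Preliminary

### 2.1. *Interpolation*

Let $\kappa>1$ and $\nu=1/(\kappa-1)$. After scaling and translation, our assumptions take the following form.

**(H1).** $f$ is convex, $\nabla f$ is 1-Lipschitz, and $\min f=f(0)=0$.

**(H2).** $f$ is $(1/\kappa)$-strongly convex.

**(H3).** $f(x)\ge\|x\|^2/(2\kappa)$ for all $x$.

Under (H1), assumption (H2) implies the quadratic growth condition (H3). To a point $x_i$ we attach the triple $(u_i,g_i,h_i)$, where

$$u_i=x_i-g_i,\qquad h_i=f(x_i)-\tfrac12\|g_i\|^2 .$$

The minimizer has the zero triple, which we index by $*$. Put

$$Q_{ij}(\nu)=h_i-h_j-\langle g_j,u_i-u_j\rangle-\tfrac\nu2\|u_i-u_j\|^2 .$$

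**Lemma 2.1.** ([17, Theorem 4]). (H1) implies $Q_{ij}(0)\ge0$, and (H1) with (H2) implies $Q_{ij}(\nu)\ge0$. Conversely, suppose that finitely many triples, including the zero triple, satisfy $Q_{ij}(\nu)\ge0$ for all $i,j$. Then they are the triples at the points $x_i=u_i+g_i$ of a function satisfying (H1) and (H2).

One such function is the Moreau envelope

$$f(x)=\min_u\{h(u)+\tfrac12\|x-u\|^2\},\qquad h(u)=\max_j\{h_j+\langle g_j,u-u_j\rangle+\tfrac\nu2\|u-u_j\|^2\}. \tag{3}$$

Indeed, $h$ is $\nu$-strongly convex, $h(u_i)=h_i$ and $g_i\in\partial h(u_i)$.

The next lemma lets us fill the memory before a slow trajectory begins. Initial segments of gradient steps serve a similar purpose in [7].

**Lemma 2.2.** Let a bounded family of triples in a Hilbert space be given, let $x_0=u_0+g_0$, and let $v$ be a unit vector. One can add a triple with index $-1$ such that $g_{-1}$ and $x_{-1}-x_0$ are positive multiples of $v$, and $Q_{-1,j}(\nu)\ge0$ and $Q_{j,-1}(\nu)\ge0$ for all $j$.

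*Proof.* Take $u_{-1}=x_0+\Lambda v$, $g_{-1}=2\nu\Lambda v$ and $h_{-1}=\nu\Lambda^2$. Both quantities equal $\nu\Lambda^2/2+O(\Lambda)$ as $\Lambda\to\infty$, uniformly over the given family. □

### 2.2. *Lovász number and van der Corput sets*

The Lovász number $\vartheta(G)$ of a graph $G$ on $\{1,\dots,N\}$ is the least constant such that

$$\Big\|\sum_jb_j\Big\|^2\le\vartheta(G)\sum_j\|b_j\|^2 \tag{4}$$

whenever $b_i\perp b_j$ for all adjacent $i,j$ [8, Theorem 4]. Equality is attained by a nonzero family, and $\vartheta(G)$ lies between the independence number and $N$.

A *lag set* is a finite or infinite set $D$ of positive integers with $1\in D$. Its *memory graph* $G_N$ joins $i,j\in\{1,\dots,N\}$ when $|i-j|\in D$. We write $\vartheta_N=\vartheta(G_N)$.

A probability measure $\tau$ on the circle $R/2\pi Z$ is *admissible* if $\int\cos(d\theta)\,d\tau=0$ for all $d\in D$. Define

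$$\gamma(D)=\max\{\tau(\{0\}):\tau\text{ admissible}\},\qquad\sigma(D)=1/\gamma(D).$$

The maximum exists because the admissible measures form a weak-$*$ compact set on which $\tau(\{0\})$ is upper semicontinuous.

The set $D$ is a *van der Corput set* if a real sequence $(y_k)$ is uniformly distributed modulo 1 whenever all the sequences $(y_{k+d}-y_k)$, $d\in D$, are. This holds if and only if $\gamma(D)=0$ [6, 14].

Throughout, $\zeta=e^{\mathrm i\theta}$, and complex $L^2(\tau)$ is regarded as a real Hilbert space with $\langle\varphi,\psi\rangle=\mathrm{Re}\int\bar\varphi\psi\,d\tau$. For admissible $\tau$, the $\zeta^k$ are unit vectors, and $\zeta^i\perp\zeta^j$ when $|i-j|\in D$.

The following lemma is a version of the known relation between the Lovász and Delsarte bounds [15]. We include a proof.

**Lemma 2.3.** For all $N,M\ge1$,

$$\gamma(D)\le\vartheta_N/N\le(1+M/N)\,\gamma(D\cap[1,M]). \tag{5}$$

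Consequently $\vartheta_N/N\to\gamma(D)$.

*Proof.* For admissible $\tau$ we have $\|\sum_{k=1}^N\zeta^k\|^2\ge N^2\tau(\{0\})$, so (4) gives the first inequality.

Next choose $b_j$ attaining equality in (4), with $\sum\|b_j\|^2=1$, and put

$$W(\theta)=\Big\|\sum_j\zeta^jb_j\Big\|^2=\sum_{|l|<N}c_l\zeta^l,\qquad c_l=\sum_j\langle b_j,b_{j+l}\rangle . \tag{6}$$

Then $W\ge0$, $W(0)=\vartheta_N$, $c_0=1$, and $c_{\pm d}=0$ for $d\in D$. Give mass $W(\theta)/(N+M)$ to each of the $N+M$ multiples $\theta$ of $2\pi/(N+M)$. The resulting measure has cosine coefficients $c_l$ for $0\le l\le M$. It is therefore admissible for $D\cap[1,M]$, which proves the second inequality.

Finally, $\gamma(D\cap[1,M])$ decreases to $\gamma(D)$, as one sees by taking a weak-$*$ limit of extremal measures. □

## 3. Memory gradient method with a lag set

**Algorithm (M).**

*Step 0.* Choose a lag set $D$ and $x_0\in R^n$, and put $k:=0$.

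*Step 1.* Let $V_k=\mathrm{span}\{g_{k+1-d}:d\in D,\ d\le k+1\}$.

*Step 2.* Compute $x_{k+1}$ from (2), increase $k$ by one, and return to Step 1.

**Algorithm (M⁺)** is the same, except that Step 1 may choose any subspace containing the indicated gradients.

For convex $f$, the rule (2) is equivalent to

$$x_{k+1}-x_k\in V_k,\qquad g_{k+1}\perp V_k. \tag{7}$$

We define the worst-case factor of Algorithm (M) by

$$R(D,\kappa)=\limsup_{K\to\infty}\ \sup\big(f(x_K)/f(x_0)\big)^{1/(2K)} .$$

The supremum is over all $n$, all $f$ satisfying (H1) and (H2), and all $x_0\ne0$. The exponent makes $R$ the convergence factor of $\|x_k\|$. Taking the supremum over all runs of Algorithm (M⁺) defines $R^+(D,\kappa)\ge R(D,\kappa)$.

In either algorithm, $g_k$ is orthogonal to $g_{k-1}$ and to $x_k-x_{k-1}$. Hence

$$\langle g_k,u_{k-1}-u_k\rangle=\|g_k\|^2. \tag{8}$$

Under (H1), Lemma 2.1 now gives $h_{k-1}-h_k\ge\|g_k\|^2$. Thus $0\le h_k\le f(x_k)\le h_{k-1}$, and it suffices to estimate $h_k$.

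**Lemma 3.1.** Assume (H1) and (H2). Let $x_0,\dots,x_N$ be consecutive iterates of (2), with $g_k\in V_k$ at every step. Let $G$ be any graph on $\{1,\dots,N\}$ such that $g_i\perp g_j$ for adjacent $i,j$, and put $z=(\kappa-1)\vartheta(G)/(2N)$. Then

$$h_N\le\Big(1-\frac N{N+z+N\sqrt z}\Big)h_0 .$$

*Proof.* We follow the idea of summing orthogonal gradients [12], with (4) in place of the Pythagorean identity. Write $\vartheta=\vartheta(G)$ and

$$P=\sum_{k=1}^N\|g_k\|^2,\qquad E=\sum_{k=1}^N\|u_k-u_{k-1}\|^2,\qquad\Delta=h_0-h_N .$$

Summing $Q_{k-1,k}(\nu)\ge0$ and using (8) gives $\Delta\ge P+\nu E/2$. Therefore $P\le\Delta$ and $PE\le\Delta^2/(2\nu)$.

Let $\bar u$ be the mean of $u_1,\dots,u_N$. The inequality $Q_{*k}(\nu)\ge0$ says that $h_k\le\langle g_k,u_k\rangle-\frac\nu2\|u_k\|^2$. Summing over $k$, and using $h_N\le h_k$ and $\sum\|u_k\|^2\ge N\|\bar u\|^2$, we obtain

$$Nh_N\le\Big[\Big\langle\sum_kg_k,\bar u\Big\rangle-\frac{\nu N}2\|\bar u\|^2\Big]+\sum_k\langle g_k,u_k-\bar u\rangle .$$

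By (4), the bracket is at most

$$\frac{\|\sum_kg_k\|^2}{2\nu N}\le\frac{\vartheta P}{2\nu N}\le z\Delta .$$

For the last sum, write $u_k-\bar u=\sum_{i=2}^Nw_{ki}(u_i-u_{i-1})$, where $w_{ki}=1_{\{i\le k\}}-(N-i+1)/N$. Since $|w_{ki}|\le1$, inequality (4) gives $\|\sum_kw_{ki}g_k\|^2\le\vartheta P$ for each $i$. Hence

$$\sum_k\langle g_k,u_k-\bar u\rangle\le\sqrt{\vartheta P}\,\sqrt{NE}\le N\sqrt z\,\Delta .$$

Thus $Nh_N\le(z+N\sqrt z)(h_0-h_N)$, which is the assertion. □

The lemma also covers memories that change with time or are chosen adaptively. For a lag set we put

$$z_N=\frac{(\kappa-1)\vartheta_N}{2N}.$$

**Theorem 3.1.** For every lag set $D$, every $\kappa>1$ and every $N\ge1$,

$$\frac1{1-R^+(D,\kappa)}\le2\big(N+z_N+N\sqrt{z_N}\big)\le3(N^2+z_N).$$

*Proof.* By (7), Lemma 3.1 applies with $G=G_N$ to every block of $N$ iterations. The first inequality follows from $(1-t)^{1/(2N)}\le1-t/(2N)$. The second follows from $2N\sqrt{z_N}\le N^2+z_N$. □

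## 4. Linear convergence rate

Our examples are trajectories that rotate and contract at a constant rate. Such trajectories are used in [7] for subspace methods and in [13] for Nesterov's method. We construct them in a Hilbert space and pass to $R^n$ as follows.

**Lemma 4.1.** Suppose that triples with indices $*,0,1,\dots$ in a Hilbert space satisfy $Q_{ij}(\nu)\ge0$ for all $i,j$. Suppose also that $\|g_k\|=cr^k$ for all large $k$, where $c,r>0$. If $x_k=u_k+g_k$ satisfies (7) with the subspaces of Algorithm (M), then $R\ge r$. If it satisfies (7) after $x_{k+1}-x_k$ is added to each $V_k$, then $R^+\ge r$.

*Proof.* Apply Lemma 2.1 to the indices $*,0,\dots,K$, in the finite-dimensional span of their vectors. By (7), the algorithm generates $x_0,\dots,x_K$ on the resulting function. The value $f(x_0)$ does not depend on $K$, and $f(x_K)\ge\|g_K\|^2/2$. □

**Lemma 4.2.** Let $\tau$ be admissible, let $I=[-t,t]$ with $0\le t\le1$, and suppose that $\tau(I)>0$. Then

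$$R^+(D,\kappa)\ge r:=\frac{(\kappa-1)\int_I\cos\theta\,d\tau}{1+(\kappa-1)\tau(I)} .$$

*Proof.* In $L^2(\tau)$ take

$$g_k=r^k\zeta^k,\qquad u_k=(\kappa-1)1_I\,g_k,\qquad h_k=\tfrac\nu2\|u_k\|^2 . \tag{9}$$

The function $g_j-\nu u_j$ vanishes on $I$, so it is orthogonal to every $u_i$. It follows that $Q_{ij}(\nu)=0$ for all $i,j$.

Admissibility gives $g_{k+1}\perp g_{k+1-d}$ for $d\in D$. Since $\int\cos\theta\,d\tau=0$, we also have

$$\langle g_{k+1},x_{k+1}-x_k\rangle=r^{2k+1}\Big[r\big(1+(\kappa-1)\tau(I)\big)-(\kappa-1)\int_I\cos\theta\,d\tau\Big]=0 .$$

Lemma 4.1 applies. □

**Theorem 4.1.** For every lag set $D$,

$$\lim_{\kappa\to\infty}\kappa\big(1-R^+(D,\kappa)\big)=\sigma(D)=\lim_{N\to\infty}\frac N{\vartheta_N}.$$

In particular, $1/(1-R^+(D,\kappa))=o(\kappa)$ if and only if $D$ is a van der Corput set.

*Proof.* For fixed $N$, Theorem 3.1 gives $\liminf\kappa(1-R^+)\ge N/\vartheta_N$. By Lemma 2.3, the lower limit is at least $\sigma(D)$. This settles the case $\sigma(D)=\infty$. Otherwise, Lemma 4.2 with an extremal measure and $I=\{0\}$ gives

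$$R^+(D,\kappa)\ge\frac{\kappa-1}{\kappa-1+\sigma(D)} .\qquad\square$$

For a finite value of $\kappa$, the rate is determined up to constants by the finite graphs $G_N$.

**Theorem 4.2.** For every lag set $D$ and every $\kappa>1$,

$$\frac T{56}\le\frac1{1-R^+(D,\kappa)}\le3T,\qquad\text{where }T=\min_{N\ge1}\Big\{N^2+\frac{(\kappa-1)\vartheta_N}{2N}\Big\}.$$

*Proof.* The second inequality is Theorem 3.1. For the first, fix $N$ and take $W$ from (6). The measure $d\tau=W\,d\theta/(2\pi)$ is admissible.

Let $I=[-1/N,1/N]$. For $\theta\in I$ and $j\le N$ we have $0\le1-\cos j\theta\le1/2$. By (4),

$$\sqrt{W(\theta)}\ge\Big\|\sum_jb_j\Big\|-\Big\|\sum_j(1-\cos j\theta)b_j\Big\|\ge\tfrac12\sqrt{\vartheta_N}.$$

Hence $(\kappa-1)\tau(I)\ge z_N/(2\pi)$, and Lemma 4.2 yields

$$1-R^+\le\frac{2\pi}{z_N}+\frac1{2N^2}\le\frac7{\min(z_N,N^2)} . \tag{10}$$

Now let $N$ be the least integer with $N^2\ge z_N$. It exists because $z_N\le(\kappa-1)/2$, and it satisfies $T\le2N^2$. If $N=1$, the claim is trivial. Otherwise $z_{N-1}>(N-1)^2\ge T/8$, and (10) for $N-1$ proves the claim. □

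## 5. The method without additional directions

Since $R\le R^+$, Theorem 4.1 gives $\liminf\kappa(1-R)\ge\sigma(D)$ for every $D$. For a converse we need slow trajectories whose steps lie in the span of the remembered gradients. The following lemma extends the cyclic construction of [7, Lemma 4.5] to general spectral measures.

**Lemma 5.1.** Let $\tau$ be a finite positive measure on the circle with

$$\gamma_0=\tau(\{0\})>0,\qquad\int_{\theta\ne0}|1-\zeta|^{-2}d\tau<\infty .$$

Suppose that $C(l)=\int\cos(l\theta)\,d\tau$ vanishes on $D$. Put $S_0=0$ and, for $l\ge1$,

$$S_l=\sum_{i=1}^l(\gamma_0-C(i)),\qquad S_{-l}=C(0)-\gamma_0-S_{l-1}.$$

Suppose that there are $\alpha,\eta>0$ such that

$$\alpha S_l\ge C(0)-C(l)+\eta\quad\text{for all }l\in Z\text{ with }C(l)\ne C(0). \tag{11}$$

Then $\limsup_{\kappa\to\infty}\kappa(1-R(D,\kappa))\le\alpha$.

*Proof.* Fix $\alpha'>\alpha$, let $\kappa$ be large, and put $r=1-\alpha'\nu$. In $L^2(\tau)$ define

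$$u=\frac\alpha{1-r\zeta}-1,\qquad B=\langle1,u\rangle,\qquad(u_k,g_k,h_k)=\big(r^k\zeta^ku,\ r^k\zeta^k,\ \tfrac12r^{2k}B\big).$$

Then $x_k-x_{k+1}=\alpha g_k$, so (7) holds for Algorithm (M). Expanding the squares, with $l=j-i$, gives

$$Q_{ij}(\nu)=\tfrac12(B-\nu\|u\|^2)(r^i-r^j)^2+r^{i+j}\Big[\langle1-\zeta^l,u\rangle-\tfrac\nu2\|(1-\zeta^l)u\|^2\Big], \tag{12}$$

and $Q_{i*}(\nu)=Q_{*i}(\nu)=\frac12r^{2i}(B-\nu\|u\|^2)$.

We have $|1-r\zeta|\ge\sqrt r\,|1-\zeta|$. By dominated convergence, the restriction of $u$ to $\theta\ne0$ converges in $L^2(\tau)$ to $\alpha/(1-\zeta)-1$ as $\kappa\to\infty$. Therefore

$$B-\nu\|u\|^2=\frac{\gamma_0}\nu\,\frac\alpha{\alpha'}\Big(1-\frac\alpha{\alpha'}\Big)+O(1),$$

which is positive for large $\kappa$. The bracket in (12) converges, uniformly in $l$, to

$$\alpha\,\mathrm{Re}\int_{\theta\ne0}\frac{1-\zeta^{-l}}{1-\zeta}\,d\tau-C(0)+C(l)=\alpha S_l-C(0)+C(l).$$

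By (11), for large $\kappa$ the bracket is positive for all $l$ with $C(l)\ne C(0)$. If $C(l)=C(0)$, then $\zeta^l=1$ almost everywhere and the bracket is zero. Lemma 4.1 gives $R\ge r$, and we let $\alpha'\downarrow\alpha$. □

**Theorem 5.1.** Algorithm (M) has the following properties as $\kappa\to\infty$.

(a) If $p\ge2$ and $D$ contains $1,\dots,p-1$ but no multiple of $p$, then $\kappa(1-R)\to\sigma(D)=p$.

(b) If $D=\{1,d\}$, then $\kappa(1-R)\to\sigma(D)$. This number is 2 for odd $d$, and $1+\sec\frac\pi{d+1}$ for even $d$.

(c) If every element of $D$ other than 1 is even, then

$$\sigma(D)\le\liminf\kappa(1-R)\le\limsup\kappa(1-R)\le18\,\sigma(D).$$

For such sets, $1/(1-R)=o(\kappa)$ if and only if $D$ is a van der Corput set.

*Proof.* In each case $\liminf\kappa(1-R)\ge\sigma(D)$ is already known.

(a) The graph $G_p$ is complete, so $\vartheta_p=1$, and (5) gives $\sigma(D)\ge p$. Take $\tau$ uniform on the multiples of $2\pi/p$, which corresponds to the cyclic example of [7]. Then $C(l)=1_{\{p\mid l\}}$ and $S_l=(l\bmod p)/p$. Hence (11) holds for every $\alpha>p$.

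(b) Odd $d$ is covered by (a). Let $d$ be even, and put $c=\cos\frac\pi{d+1}$.

At a critical point of $d\cos\theta+\cos d\theta$, either $d\theta\equiv-\theta$ or $d\theta\equiv\theta+\pi$ modulo $2\pi$. In the first case the value is $(d+1)\cos\theta\ge-(d+1)c$. In the second it is at least $-(d-1)\ge-(d+1)c$. Integrating against an extremal measure gives $0\ge\gamma(D)-(1-\gamma(D))c$, that is, $\gamma(D)\le c/(1+c)$.

Equality is attained by

$$\tau=\frac{c\,\delta_0+\delta_\omega}{1+c},\qquad\omega=\frac{\pi d}{d+1},$$

because $\cos\omega=\cos d\omega=-c$. The corresponding vectors $\zeta^k$ form Lovász's umbrella [8].

Consider the trajectory (9) for this measure and $I=\{0\}$. All its vectors are real at $\theta=0$, so they lie in a space of real dimension three. The vectors $\zeta^k$ and $\zeta^{k+1-d}=\zeta^{k+2}$ are linearly independent and orthogonal to $g_{k+1}$. They therefore span the plane $g_{k+1}^\perp$, which contains $x_{k+1}-x_k$.

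It remains to make the gradients with negative indices available. Apply Lemma 2.2 successively with $v=\zeta^{-1},\dots,\zeta^{1-d}$. Every added step is along the current gradient, and every $g_k$ is a positive multiple of $\zeta^k$. The extended trajectory thus satisfies (7) for Algorithm (M) started at $x_{1-d}$. Lemma 4.1 gives $R\ge(\kappa-1)/(\kappa-1+\sigma(D))$.

(c) We may assume $\gamma(D)>0$. We modify an extremal measure in three steps.

First, convolve it with $\frac12\delta_0+\frac14(\delta_{\pi/2}+\delta_{-\pi/2})$. The result is admissible for $D\cup\{2\}$. Its mass $\gamma_0$ at zero is at least $\gamma(D)/2$, and it is at most $1/2$ because $1\in D$.

Second, translate by $\pi$ the part of the measure on $0<|\theta|<\pi/2$. This preserves $\gamma_0$ and all even cosine coefficients. The first coefficient becomes $-\beta$ for some $\beta\in[0,1]$. All mass outside zero now lies where $|\sin(\theta/2)|\ge1/\sqrt2$, and there $|\sum_{i=1}^l\cos i\theta|\le\sqrt2$.

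Third, add the measure

$$\big[8(1-\cos3\theta)+4\beta\cos\theta\,\sin^23\theta\big]\frac{d\theta}{2\pi}.$$

Its density is nonnegative, since $\sin^23\theta\le2(1-\cos3\theta)$, and it is $O(\theta^2)$ at zero. Its cosine coefficients at $0,1,3,5,7$ are $8,\ \beta,\ -4,\ -\beta/2,\ -\beta/2$, and the others vanish.

The final measure satisfies the integrability condition of Lemma 5.1. It has $C(0)=9$ and $C=0$ on $D\cup\{2\}$. Moreover,

$$S_1=\gamma_0,\qquad S_2=2\gamma_0,\qquad3-\sqrt2\le S_l\le4+\sqrt2\ \ (l\ge3),\qquad S_{-l}\ge3\ \ (l\ge1).$$

Let $\alpha>9/\gamma_0$, so that $\alpha>18$. For $l=1,2$ we have $\alpha S_l>9=C(0)-C(l)$. For all other $l\ne0$ we have $\alpha S_l>27$, while $C(0)-C(l)\le18$. Hence (11) holds, and the upper limit is at most $9/\gamma_0\le18\sigma(D)$. □

## 6. Convergence rate under quadratic growth

Quadratic growth is a standard substitute for strong convexity in proofs of linear convergence [11]. We show that it cannot play this role for the gain from memory. Define $R^Q(D,\kappa)$ like $R(D,\kappa)$, with (H3) in place of (H2), and with any minimizer allowed in (2).

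**Theorem 6.1.** For every finite lag set $D$,

$$\lim_{\kappa\to\infty}\kappa\big(1-R^Q(D,\kappa)\big)=\tfrac12 .$$

The examples are strictly convex, so they do not rely on ties in (2).

*Proof.* We first bound $R^Q$ from above. Smoothness gives $f(x)\le h_k+\frac12\|x-u_k\|^2$ for all $x$. Taking $x=(1+\nu)u_k$ and using (H3), we get $h_k\ge\frac\nu2\|u_k\|^2$.

The inequalities $Q_{*k}(0)\ge0$ and $Q_{*,k+1}(0)\ge0$, together with (8), give $2h_{k+1}\le\langle g_k+g_{k+1},u_k\rangle$. Since $g_k\perp g_{k+1}$,

$$4h_{k+1}^2\le(\|g_k\|^2+\|g_{k+1}\|^2)\|u_k\|^2\le\frac2\nu(h_{k-1}-h_{k+1})h_{k-1}.$$

Thus $q=h_{k+1}/h_{k-1}$ satisfies $2\nu q^2\le1-q$ whenever it is defined. It follows that $R^Q\le1-\nu/2+O(\nu^2)$.

We now construct the examples. Let $p=\max D+1$, and fix $\eta\in(0,1)$ and $\delta\in(0,\frac12)$. Let $\tau$ be the distribution of $\theta=(\pi+\beta+2\pi j)/p$. Here $j$ is uniform on $\{0,\dots,p-1\}$, and $\beta$ is independent of $j$ with density $\cos(\beta/2)/(4\sin(\eta/2))$ on $[-\eta,\eta]$.

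The cosine coefficients $C(l)$ of $\tau$ vanish unless $p\mid l$, so $\tau$ is admissible. Integration gives, for $s\in Z$,

$$2C(sp)=a_s-a_{s-1},\qquad a_s=(-1)^s\frac{\sin((2s+1)\eta/2)}{(2s+1)\sin(\eta/2)} .$$

We have $a_0=1$, $a_{-1}=-1$, and $|a_s|<1$ otherwise.

The support of $\tau$ avoids zero. Hence $y_r=(1+\zeta^{2-p})/(1-r\zeta)$ converges in $L^2(\tau)$, as $r\uparrow1$, to

$$y_1=1+\zeta+\zeta^2\,\frac{1+\zeta^{-p}}{1-\zeta}.$$

Since $|1+\zeta^{-p}|\le\eta$ on the support, $\|y_1\|^2\to2$ as $\eta\to0$.

Put $P(l)=\langle\zeta^l,y_1\rangle$. Then $P(l)-P(l-1)=C(l)+C(l+p-2)$, and $P(l)\to0$ as $|l|\to\infty$ by the Riemann–Lebesgue lemma. Therefore $P(sp)=P(sp+1)=a_s$, and $P(l)=(a_s+a_{s+1})/2$ for $sp+2\le l<(s+1)p$. In particular,

$$P(0)=P(1)=1,\qquad P(l)<1\quad(l\ne0,1). \tag{13}$$

For large $\kappa$ set

$$A=\frac{2(1-2\delta)}{\nu\|y_1\|^2},\qquad r^2=1-\frac1{(1-2\delta)A},\qquad u=Ay_r-1,\qquad B=\langle1,u\rangle,$$

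$$(u_k,g_k,h_k)=\big(r^k\zeta^ku,\ r^k\zeta^k,\ (1-\delta)r^{2k}B\big).$$

As $\kappa\to\infty$ we have $B/A\to1$, and $P_r(l)=\langle\zeta^l,u\rangle/B$ tends to $P(l)$ uniformly in $l$. Also $\frac\nu2\|u\|^2=(1-2\delta+o(1))A$, so for large $\kappa$

$$h_k\ge\tfrac\nu2\|u_k\|^2 . \tag{14}$$

The steps are $x_k-x_{k+1}=Ar^k(\zeta^k+\zeta^{k+2-p})$. They use only the lags 1 and $p-1=\max D$, and (8) holds.

For $l=j-i\ne0$ and $t=r^l$,

$$Q_{ij}(0)=r^{2i}B\,[\,1-\delta+\delta t^2-tP_r(l)\,].$$

Choose $J\ge1$ such that $|P(l)|<\delta/2$ for $|l|>J$. For large $\kappa$ the bracket is positive in each of three cases.

- If $|l|>J$, it is at least $\delta(1+t^2-t)\ge\delta(1+t^2)/2$.
- If $|l|\le J$ and $l\ne0,1$, it tends to $1-P(l)$, which is positive by (13).
- If $l=1$, then by (8) the product of $B$ and the bracket is $(1-\delta)B(1-r^2)-r^2$. This tends to $\delta/(1-2\delta)>0$.

In addition, $Q_{i*}(0)=(1-\delta)Br^{2i}$ and $Q_{*i}(0)=\delta Br^{2i}$. For fixed large $\kappa$, every $Q_{ij}(0)$ with $i\ne j$ is thus at least a fixed positive multiple of $r^{2i}+r^{2j}$, where the term for $*$ is zero. Consequently $Q_{ij}(\nu_0)\ge0$ for all $i,j$ and some $\nu_0\in(0,\nu]$.

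If $p>2$, use Lemma 2.2 to prepend points with gradients along $\zeta^{-1},\dots,\zeta^{2-p}$. This preserves $Q_{ij}(\nu_0)\ge0$. It also preserves (14), which is the inequality $Q_{k*}(\nu)\ge0$. The extended trajectory satisfies (7) for Algorithm (M).

For a finite horizon, define $h$ by (3) with $\nu_0$ in place of $\nu$, and replace it by $\max\{h,\frac\nu2\|\cdot\|^2\}$. By (14), the prescribed values and subgradients are kept. The Moreau envelope of this function is strictly convex and satisfies (H1). It satisfies (H3) because the envelope of $\frac\nu2\|\cdot\|^2$ is $\|\cdot\|^2/(2\kappa)$.

As in Lemma 4.1, we conclude that $R^Q\ge r$. Finally, $\kappa(1-r)\to\|y_1\|^2/(4(1-2\delta)^2)$, and we let $\eta,\delta\to0$. □

## 7. Examples

Table 1 lists the limiting constant of Algorithm (M) itself under (H1) and (H2).

**Table 1.** Limiting constants.

| Lag set $D$ | $\lim\kappa(1-R)$ | Source |
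|---|---|---|
| $\{1\}$, or all odd numbers | $2$ | Theorem 5.1(a) |
| $\{1,4\}$ | $\sqrt5$ | Theorem 5.1(b) |
| $\{1,2,4,8,\dots\}$ | $3$ | Theorem 5.1(a) |
| 1 and all primes | $4$ | Theorem 5.1(a) |
| $\{1,\dots,m\}$ | $m+1$ | Theorem 5.1(a) |
| all squares, or all cubes | $\infty$ | Theorem 4.1 and [6] |

**Example 1.** If $|D|=m$, greedy colouring of $G_N$ uses at most $m+1$ colours. Hence $\vartheta_N\ge N/(m+1)$ and $\sigma(D)\le m+1$. The choice of Shi and Shen therefore maximizes the guaranteed constant $\sigma$ among all sets of $m$ lags. By contrast, the infinite set of dyadic lags is worth exactly as much, to first order, as the last two gradients.

**Example 2.** Let $D$ be the set of cubes. Its memory graph has no triangle, because $a^3+b^3=c^3$ has no solution in positive integers. So (7) never prescribes three mutually orthogonal gradients. Nevertheless, the cubes form a van der Corput set [6], and Algorithm (M) needs only $o(\kappa)$ iterations per digit.

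**Example 3.** Bourgain [1] constructed a set $E$ that is not a van der Corput set, although every set of integers of positive upper density has a difference in $E$. Let $D=\{1\}\cup2E$. The infinite memory graph has no colouring with finitely many colours. Hence no example whose gradients run through finitely many orthogonal directions is available.

Now take an extremal measure for $E$, and split the mass at each $\theta$ equally between $\theta/2$ and $\theta/2+\pi$. The result is admissible for $D$, so $\gamma(D)>0$. By Theorem 5.1(c), Algorithm (M) still needs order $\kappa$ iterations per digit in the worst case.

**Example 4.** Let $D=\{p-1:p\text{ prime}\}$. Green [5] proved that, for an absolute $c>0$ and all large $N$, there is a nonnegative cosine polynomial with frequencies in $\{0\}\cup(D\cap[1,N])$, value 1 at zero, and constant term $O(N^{-c})$. Integrating it against an admissible measure gives $\gamma(D\cap[1,N])=O(N^{-c})$. By (5) and Theorem 3.1, Algorithm (M) needs $O(\kappa^{2/(2+c)})$ iterations per digit. With the lags 1 and $p$ in place of $p-1$, table 1 shows that it needs order $\kappa$.

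## 8. Conclusion

On smooth strongly convex functions, the gain guaranteed by including a set of previous gradients in an exact subspace search is given by the Lovász number of the memory graph. This holds exactly to first order in $1/\kappa$, and up to absolute constants for all $\kappa$. Under convexity and quadratic growth alone, no fixed finite lag set gives any first-order gain.

One question remains open. For the method with no additional direction, we have bounded the constant from above only for the lag sets covered by section 5. We do not know whether it is always within an absolute factor of $\sigma(D)$, or whether the van der Corput property is necessary in general for this method to need $o(\kappa)$ iterations per digit.
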